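# The Space Cost of Variance Reduction in Mergeable Shapley Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Shapley value estimators, including the differential-matrix estimators of Pang et al., add random samples into a table of counters. Such tables are *mergeable*: tables built from disjoint samples can be combined. We study how much variance a mergeable summary of a given size can remove.

Fix $d$. Let $\mathcal V$ consist of the $d$-additive games on $n$ players, or of the games that are $d$-additive on each coalition size, and let $K=\dim\mathcal V$. Coalitions are drawn independently under a standard power law on sizes, and their number is between $Cn\log n$ and $2^{n/C}$ for a constant $C$. We prove that every mergeable estimator with $o(nK)$ bits is essentially no better than plain Monte Carlo on some game close to $\mathcal V$. For sufficiently large polynomial sample sizes, the fraction of variance that $s\le nK$ bits can be guaranteed to remove from dominant blocks of the differential matrix is $s/(nK)$, up to logarithmic factors. A sequential estimator needs only $\tilde O(n+K)$ bits. In particular, a mergeable estimator needs quadratic space to obtain the benefit of stratification or of linear regression, and cubic space to obtain that of regression within each stratum.

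**Key Words:** Shapley value; Sampling; Mergeable summaries; Lower bounds

## 1 Introduction

The Shapley value [2] is a standard way to attribute utility to data points, features and database facts, and it is usually estimated by sampling. Pang et al. [1] first estimate the *differential matrix* of all differences $\Delta SV_{i,j}=SV_i-SV_j$, and then recover the values using efficiency. Their algorithms keep $O(n)$, $O(n^2)$ or $O(n^3)$ counters. They report that the largest tables may exhaust memory beyond about 2000 players.

A table of sums can be built in parallel and combined in any order. We ask how much accuracy a table of a given size can buy when its contents and its decoder are arbitrary.

*Example 1.1.* Let $U(S)=\sum_{l\in S}c_l$. Draw $m$ coalitions as in [1], with indicator vectors $x_t$. For a suitable constant $a$, the plain estimate of $\Delta SV_{i,j}$ is $\frac am\sum_tU(S_t)(x_{t,i}-x_{t,j})$. Its error is
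$$\sum_l c_l\,(N_{i,l}-N_{j,l}),\qquad N_{i,l}=\frac am\sum_t\big(x_{t,i}x_{t,l}-\mathrm E[x_ix_l]\big).$$
A worker who knows the weights $c_l$ can remove this error as each sample arrives. A worker who has seen far fewer than $n$ samples knows little about the weights. It can postpone the correction by passing on the imbalances $N_{i,l}$, but there are about $n^2$ of them. □

We show that no encoding avoids this cost. Removing a $K$-dimensional component from the errors of $n$ players takes about $nK$ bits. Our contributions, all for independently sampled coalitions and the classes of Section 3.2, are as follows.

- We prove an $\Omega(nK)$-bit lower bound for any constant-factor improvement over plain Monte Carlo on games close to $\mathcal V$. It covers biased and nonlinear mergeable estimators at finite sample sizes (Corollary 4.2).
- For large polynomial sample sizes, we determine the trade-off below this threshold up to logarithmic factors, measuring error on blocks of the differential matrix (Theorem 4.1 and Corollary 5.2).
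- We show that the factor $n$ is due to mergeability, since a sequential estimator avoids it (Proposition 5.3).
- We show that the row averages of [1] gain almost nothing over stratification on additive games. A different decoder of the same cubic tables removes their entire first-order variance (Theorems 6.1 and 6.2).

Sections 2 and 3 give background and the model. Section 4 states the lower bound, Section 5 gives matching estimators, and Section 6 applies both to the differential matrix. All proofs are in the appendix.

## 2 Related Work

Stratified SVARM [3] and OFA [4] keep averages for each player and coalition size. KernelSHAP [5, 6] and Leverage SHAP [7] fit additive games, and later methods fit richer surrogates [8, 9]. Liu et al. [10] show that many such estimators act, to first order, as Monte Carlo applied to the residual of a surrogate. We adopt this view.

Mergeable summaries were formalized by Agarwal et al. [12], and Feldman et al. [13] compare tree aggregation with streaming. Quadratic streaming lower bounds for regression are known for worst-case inputs [14, 15] and for very small error [16]. Streaming lower bounds cannot yield ours, because our task has a sequential solution that is smaller by a factor of about $n$.

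The closest works are [1, 11, 17]. Li, Yu and Low [11] observe that stratified estimators use $\Theta(n^2)$ space, ask whether the mean squared error can be minimized in $\Theta(n)$ space, and give a linear-space estimator. We give a limit on what mergeable estimators can achieve in such space. Barnes, Han and Özgür [17] combine the van Trees inequality [18] with bounds on the Fisher information of a short message. We use their method, including their bound on conditional means of sub-Gaussian vectors. Applied directly, that bound stops being informative at $O(n)$ bits. Our additional step is to decompose the score along the merge tree.

Our upper bounds use familiar ideas: second-order U-statistic corrections [19] and adaptive control variates [20].

## 3 Preliminaries

### 3.1 The Shapley Value and Plain Monte Carlo

Let $\mathcal N=\{1,\dots,n\}$ and $U:2^{\mathcal N}\to\mathbb R$. Write $x=x(S)$ for the indicator vector of $S$ and $|\cdot|$ for the Euclidean norm. For $R\subseteq\mathcal N$, let $P_R$ be the orthogonal projection onto the zero-sum vectors supported on $R$.

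Fix $\beta\in[0,1]$. For $1\le k<n$ put
$$w_k=\frac{k(n-k)}{n^2},\qquad Z=\frac1n\sum_kw_k^{-\beta},\qquad q_k=\frac{w_k^{-\beta}}{nZ},\qquad a_k=Zw_k^{\beta-1}.$$
Thus $\frac12\le Z=O(\log n)$. A *sample* is $(S,U(S))$, where $|S|=k$ with probability $q_k$ and $S$ is uniform given its size. The law of [1] has $\beta=1$, that of [4, 11] has $\beta=\frac12$, and leverage scores give $\beta=0$. We write $\mathrm E_k$ for the mean on stratum $k$, the set of coalitions of size $k$.

Let $z(S)=a_{|S|}P_{\mathcal N}x(S)$ and $\omega(S)=|z(S)|^2$, so that $\omega_{\max}\le2Z^2n^2$. Collecting the coefficient of each $U(S)$ in the Shapley formula gives
$$SV=\frac{U(\mathcal N)-U(\emptyset)}n\mathbf 1+\mathrm E[U(S)z(S)].\tag{1}$$
*Plain Monte Carlo* replaces this expectation by an average over $m$ independent samples.

For any estimator, the error on the block $R\times R$ of the differential matrix is
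$$\mathrm{err}_R(U)=\mathrm E\big|P_R(\widehat{SV}-SV)\big|^2=\frac1{|R|}\sum_{\{i,j\}\subseteq R}\mathrm E\big(\widehat{SV}_i-\widehat{SV}_j-\Delta SV_{i,j}\big)^2.$$
It is at most the total error $\mathrm{err}(U)=\mathrm E|\widehat{SV}-SV|^2$. Define
$$\|U\|_R^2=\mathrm E\big[U^2|P_Rz|^2\big],\qquad \|U\|^2=\|U\|_{\mathcal N}^2=\sum_ka_k\mathrm E_k[U^2].$$
Plain Monte Carlo satisfies $m\cdot\mathrm{err}_R(U)\le\|U\|_R^2$ and $m\cdot\mathrm{err}(U)\le\|U\|^2$.

### 3.2 Structured Games

Let $\mathcal P_d$, for $d\ge1$, be the $d$-additive games, that is, the polynomials of degree at most $d$ in $x$. Let $\mathcal Q_d$, for $d\ge0$, be the games that agree with some such polynomial on each stratum. Stratification targets $\mathcal Q_0$, and linear regression targets $\mathcal P_1$.

Throughout, $d$ is fixed, $\mathcal V$ is one of these classes, and $K$ is its dimension on the nonempty proper coalitions. Thus $K=\Theta(n^d)$ for $\mathcal P_d$ and $K=\Theta(n^{d+1})$ for $\mathcal Q_d$. Distances and projections use $\|\cdot\|$.

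*Definition 3.1.* A pair $(U,R)$ is **$\eta$-admissible** if $U$ takes values in $[-1,1]$ and
$$\|U\|^2\ge1/n,\qquad \mathrm{dist}(U,\mathcal V)^2\le\eta\|U\|^2,\qquad\|U\|_R^2\ge(1-\eta)\|U\|^2.$$

So $\mathcal V$ explains almost all of the game, and the block $R$ is dominant. The first inequality excludes games too small for bounded-precision counters to register.

### 3.3 Mergeable Estimators

*Definition 3.2.* An **$s$-bit mergeable estimator** receives $m$ independent samples at the leaves of a binary tree. Each leaf encodes its sample in $s$ bits. Each internal node computes $s$ bits from the strings of its children. A decoder computes $\widehat{SV}$ from the root string, $U(\emptyset)$ and $U(\mathcal N)$. Errors are taken in the worst case over trees.

All maps are arbitrary measurable functions. They may depend on the tree, the node, and shared random bits independent of the samples. Only the strings count as space.

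Every fixed-point table of running sums is mergeable, even when it is filled on one machine. This includes the sampling loops of Algorithms 1, 2, 4 and 5 of [1]. The model excludes designed samples such as their warm-up, broadcasting a pilot estimate, and regenerating the coalitions from a seed.

## 4 A Lower Bound for Mergeable Estimators

### 4.1 Intuition

We let the coalition size and a small fraction of the players determine a random game in $\mathcal V$. The remaining players $R$ receive small unknown values. To remove the first component from its estimates on $R$, an estimator must correlate that component with the memberships of $R$.

At each merge, a node could learn more about the component from its sibling. By then it has already compressed its memberships to $s$ bits, without knowing which correlations would matter. We show that each level recovers only an $O(s/(nK))$ fraction of additional information, and that only logarithmically many levels contribute appreciably.

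### 4.2 The Space–Variance Trade-off

**Theorem 4.1.** *Fix $\mathcal V$ and $\eta\in(0,1)$. There is a constant $C$ with the following property. Let*
$$\beta\in[0,1],\qquad n\ge C,\qquad CZn\le m\le2^{n/C},\qquad n\ln n\le s\le nK,$$
*and put $\rho=s/(nK)$. For every $s$-bit mergeable estimator there is an $\eta$-admissible pair $(U,R)$ with*
$$m\cdot\mathrm{err}_R(U)\ \ge\ \Big(1-C\rho\ln^2\frac2\rho-C\sqrt{Zn/m}\Big)\|U\|_R^2.$$
*For $\mathcal Q_0$ one can take $R=\mathcal N$. For $\mathcal P_d$ with $d$ odd, one can take $U(\mathcal N\setminus S)=-U(S)$.*

In the last case the bound also holds when every sample includes the utility of the complementary coalition. Taking $\rho$ small gives a threshold for the total error.

**Corollary 4.2.** *Fix $\mathcal V$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds for large $n$ and $Zn/c\le m\le2^{cn}$. For every mergeable estimator with at most $cnK$ bits, there is a game $U$ with $(U,\mathcal N)$ $\eta$-admissible and*
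$$m\cdot\mathrm{err}(U)\ge(1-2\eta)\|U\|^2.$$

## 5 Matching Estimators

### 5.1 A Mergeable Estimator

Let $e_1,\dots,e_K$ be an orthonormal basis of $\mathcal V$. Write $u_t=U(S_t)$ and $z_t=z(S_t)$.

**Algorithm 1: Estimation with $r$ retained basis games, $1\le r\le K$**

1. Use the shared random bits to choose a uniform $r$-subset $J$ of the basis. Let $e_J(S)$ be the vector of its values, and let $\Phi=\mathrm E[ze_J^{\top}]$.
2. For each sample compute $B_t=z_te_J(S_t)^{\top}-\Phi$ and $h_t=\omega(S_t)u_te_J(S_t)$.
3. Maintain the sums of $u_tz_t$, $B_t$, $h_t$ and $B_th_t$.
4. Return
$$\frac{U(\mathcal N)-U(\emptyset)}n\mathbf 1+\frac1m\sum_tu_tz_t-\frac{(\sum_tB_t)(\sum_th_t)-\sum_tB_th_t}{m(m-1)}.$$

**Theorem 5.1.** *Let $|U|\le1$ and $m\ge2$, and let $f$ be the projection of $U$ onto $\mathcal V$. In exact arithmetic, Algorithm 1 is unbiased and satisfies the efficiency axiom, and for every $R$,*
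$$m\cdot\mathrm{err}_R(U)\le\|U\|_R^2-\frac rK\big(2\langle U,f\rangle_R-\|f\|^2\big)+\frac{2\omega_{\max}r}{m-1}.$$
*In particular, $r=K$ gives $m\cdot\mathrm{err}(U)\le\mathrm{dist}(U,\mathcal V)^2+2\omega_{\max}K/(m-1)$. A fixed-point version uses $O(nr\log(nm))$ bits and adds at most $1/m$ to these bounds.*

Define the *gain* of an estimator as the infimum of $1-m\cdot\mathrm{err}_R(U)/\|U\|_R^2$ over all $\eta$-admissible pairs.

**Corollary 5.2.** *Fix $\mathcal V$ and $0<\eta\le1/25$. Let $n$ be large, $n^3K^2\le m\le n^{O(1)}$, and $Cn\log n\le s\le nK$ for a sufficiently large constant $C$. With $\rho=s/(nK)$, the best gain of an $s$-bit mergeable estimator is $\Omega(\rho/\log n)$ and $O(\rho\log^2(2/\rho))$.*

### 5.2 A Sequential Estimator

**Proposition 5.3.** *For $|U|\le1$, there is a one-pass estimator with $O((n+K)\log(nm))$ bits of state and*
$$m\cdot\mathrm{err}(U)\le\mathrm{dist}(U,\mathcal V)^2+\frac{\omega_{\max}K(2+\ln m)+1}m.$$

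For nearly additive games and large polynomial $m$, one pass therefore needs $O(n\log n)$ bits, whereas merging needs $\Omega(n^2)$.

## 6 Theoretical Analysis of the Differential Matrix

In this section $\beta=1$. The estimator S-Diff (Algorithm 2 of [1]) stores, for all $k$ and $i\ne j$, the number and the total utility of the sampled $k$-coalitions containing $i$ but not $j$. It estimates each entry from these cell averages and then averages the rows.

**Theorem 6.1.** *Fix $n\ge5$ and any game $U$. For S-Diff, $\sqrt m(\widehat{SV}-SV)$ converges in distribution to a centered Gaussian whose total variance $\Sigma$ satisfies*
$$\sum_ka_k\Big(1-\frac{2n}{k(n-k)}\Big)\mathrm{Var}_k(U)\ \le\ \Sigma\ \le\ \sum_ka_k\mathrm{Var}_k(U)=\mathrm{dist}(U,\mathcal Q_0)^2.$$
*If $U$ is additive, then $\Sigma\ge(1-\frac{12}{n+1})\,\mathrm{dist}(U,\mathcal Q_0)^2$.*

By Theorem 5.1, the first-order variance $\mathrm{dist}(U,\mathcal Q_0)^2$ is already attainable with $O(n^2)$ counters. The cubic tables support more.

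**Theorem 6.2.** *The output of Algorithm 1 with $\mathcal V=\mathcal Q_1$ and $r=K$ can be computed from the tables of S-Diff, filled with $m\ge2$ independent samples and no warm-up. This decoder is unbiased, and for $|U|\le1$,*
$$m\cdot\mathrm{err}(U)\le\mathrm{dist}(U,\mathcal Q_1)^2+O(n^3\log^2n/m).$$

Table 1 follows from Corollary 4.2 and Theorem 5.1. It shows that cubic size is necessary for the guarantee of Theorem 6.2. It also shows that, with $O(\log n)$-bit counters, no decoder extends this guarantee to $\mathcal Q_2$ or $\mathcal P_3$.

**Table 1.** Space needed by a mergeable estimator to achieve $m\cdot\mathrm{err}(U)\le\frac12\|U\|^2$ whenever $(U,\mathcal N)$ is $\frac1{25}$-admissible, for $n^3K^2\le m\le n^{O(1)}$.

| Class | Bits necessary | Bits sufficient | Tables of this size in [1] |
|---|---|---|---|
| $\mathcal Q_0$, $\mathcal P_1$ | $\Omega(n^2)$ | $O(n^2\log n)$ | Diff, S-Diff- |
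| $\mathcal Q_1$, $\mathcal P_2$ | $\Omega(n^3)$ | $O(n^3\log n)$ | S-Diff |
| $\mathcal Q_2$, $\mathcal P_3$ | $\Omega(n^4)$ | $O(n^4\log n)$ | none |

## 7 Conclusion

Under independent sampling, a mergeable estimator must spend about one counter per player for each dimension of polynomial structure that it removes. Two gaps remain. Our bounds differ by logarithmic factors. Also, for $d\ge1$ the linear trade-off concerns dominant blocks, and for the total error we establish only the threshold $\tilde\Theta(nK)$.

## References

[1] J. Pang, J. Pei, H. Xia, X. Li, J. Liu. Shapley value estimation based on differential matrix. *Proc. ACM Manag. Data* 3(1), Article 75, 2025.

[2] L. S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, 1953.

[3] P. Kolpaczki, V. Bengs, M. Muschalik, E. Hüllermeier. Approximating the Shapley value without marginal contributions. *AAAI*, 2024.

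[4] W. Li, Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024.

[5] S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

[6] I. Covert, S.-I. Lee. Improving KernelSHAP: Practical Shapley value estimation using linear regression. *AISTATS*, 2021.

[7] C. Musco, R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025.

[8] F. Fumagalli, R. T. Witter, C. Musco. PolySHAP: Extending KernelSHAP with interaction-informed polynomial regression. arXiv:2601.18608, 2026.

[9] R. T. Witter, Y. Liu, C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*, 2025.

[10] Z. Liu, K. Lee, Y. Zhang, W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.

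[11] W. Li, Y. Yu, B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

[12] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. *ACM Trans. Database Syst.* 38(4), 2013.

[13] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. *ACM Trans. Algorithms* 6(4), 2010.

[14] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[15] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[16] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[17] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21, 2020.

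[18] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[19] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

[20] S. Kim, S. Henderson. Adaptive control variates for finite-horizon simulation. *Math. Oper. Res.* 32, 2007.

[21] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[23] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

## A Proofs

### A.1 Proof of Theorem 4.1

Constants $c,C>0$ depend only on $d$ and $\eta$, and $n$ is large. For a random vector $W$, write $\|W\|_2^2=\mathrm E|W|^2$.

#### Step 1: Features

Let $\alpha<1/4$ be a small constant, to be fixed in Step 2. Put $p=\lfloor\alpha n/2\rfloor$ if $d\ge1$, and $p=0$ if $d=0$. Let
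$$R=\{2p+1,\dots,n\},\qquad\mathcal M=\{k:\alpha n\le k\le(1-\alpha)n\}.$$
For each $d$-subset $T$ of $\{1,\dots,p\}$ define
$$\chi_T=\binom pd^{-1/2}\prod_{l\in T}(x_{2l-1}-x_{2l}).$$
For $\mathcal P_d$, let $\chi$ be the vector of all $\chi_T$. For $\mathcal Q_d$, let it be the vector of all $\mathbf 1[|S|=k]\chi_T$ with $k\in\mathcal M$. Every coordinate of $\chi$ lies in $\mathcal V$. Set
$$v=\mathbf 1[|S|\in\mathcal M]\,|\chi|^2\le1,\qquad b=a_{|S|}\sqrt v,\qquad x^\circ=P_Rx.$$
Put $\tilde\chi=\chi/\sqrt v$ when $v>0$, and $\tilde\chi=0$, $b=0$ otherwise.

Call $\Gamma(S)=(S\setminus R,\ |S\cap R|)$ the *profile* of $S$. It determines $v$, $b$, $\tilde\chi$ and $|x^\circ|$. Given the profile, $S\cap R$ is uniform among the subsets of its size, so $x^\circ$ has mean zero.

Let $V=\mathrm E[b^2|x^\circ|^2]$ and $V'=\mathrm E[v\omega]$. The mean $\varphi_k=\mathrm E_k\sum_T\chi_T^2$ is the probability that a $k$-set splits $d$ given disjoint pairs. It is at least $4^{-d}$ for $n/4\le k\le3n/4$, and at most $4w_k$ if $d\ge1$. Since $Z\le a_k\le Z/w_k$,
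$$V'\ge\frac{Zn}{3\cdot4^d},\qquad0\le V'-V\le4\alpha\Big(1+\ln\frac1\alpha\Big)Zn,\qquad\sum_{k\notin\mathcal M}a_k\varphi_k\le8\alpha Zn\ \ (d\ge1).\tag{2}$$
For the middle bound, use $v\le1$ and $\mathrm E_k|P_Rx|^2=\frac{|R|-1}{n-1}\mathrm E_k|P_{\mathcal N}x|^2$. These give $V'-V\le\frac{2p}{n-1}\sum_{k\in\mathcal M}a_k$.

Exchanging the two players in a pair shows that $\mathrm E[\tilde\chi\tilde\chi^\top]$ is diagonal. Permuting the pairs shows that all $T$ contribute equally on each stratum. Also $q_k\le C/(nZ)$ on $\mathcal M$. Hence, for small fixed $\alpha$,
$$cZn\le V\le CZn,\qquad b^2\le CZ^2,\qquad v\omega\le CZ^2n,\qquad\mathrm E[\tilde\chi\tilde\chi^\top]\preceq\frac C{ZK}I.\tag{3}$$
By symmetry within $R$,
$$A:=\mathrm E[b^2x^\circ x^{\circ\top}]=\frac V{|R|-1}P_R.$$

#### Step 2: A random game

Put $\sigma=\alpha$, $\delta=\sqrt{Zn/m}+1/K$ and $\tau^2=n/(\delta mV)$. Draw the following independently.

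- A standard Gaussian vector $g$, indexed like $\chi$.
- Standard Gaussians $\xi(S)$, independent except that $\xi(\mathcal N\setminus S)=-\xi(S)$.
- A vector $\theta\in[-\tau,\tau]^n$ with independent coordinates of density $\tau^{-1}\cos^2(\pi y/2\tau)$.

Define
$$U=\sqrt v\,\big(\langle g,\tilde\chi\rangle+\sigma\xi+b\langle\theta,x^\circ\rangle\big),$$
and let $G=\sqrt v\,b\langle\theta,x^\circ\rangle$ be its last term. We have $U(\emptyset)=U(\mathcal N)=0$. For $\mathcal P_d$ with $d$ odd, $U$ changes sign under complementation.

By (3) and $Zn/m\le\delta^2$, we have $\tau^2\le C\delta/(Z^2n)$. Therefore
$$\|G\|^2\le CZ^2n\,\theta^\top A\theta\le C\delta V,\qquad|G|\le C\sqrt n,$$
and
$$\mathrm E\|U\|_R^2\le(1+\sigma^2)V+C\delta V.\tag{4}$$

By (1), and because $x^\circ$ is centered given the profile,
$$P_R\,SV=A\theta+\zeta,\qquad\zeta=\sigma\,\mathrm E_S[\xi(S)\,b\,x^\circ].$$
A coalition with size in $\mathcal M$ has probability at most $2^{-\alpha n}$, so $\mathrm E|\zeta|^2\le2^{1-\alpha n}V$. We choose the constant of the theorem so that $m\le2^{\alpha n/4}$ and $\|G\|\le\alpha\sqrt V$.

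The three seminorms
$$\|U-G\|,\qquad\|U-G\|_R,\qquad\|U-G-\langle g,\chi\rangle\|$$
have mean squares $(1+\sigma^2)V'$, $(1+\sigma^2)V$, and at most $\sigma^2V'+8\alpha Zn$, respectively. By the orthogonality and symmetry of the features, each is a $C\sqrt{V/K}$-Lipschitz function of the independent Gaussians in $(g,\xi)$.

A $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$, and deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2\kappa^2}$ [22]. Since $K\ge n-1$, each seminorm is within $\alpha\sqrt V$ of its root mean square, except with probability $e^{-cn}$.

By (2), we can now fix $\alpha$ small enough that the following event $\mathcal E$ has probability at least $1-e^{-cn}$:
$$\mathrm{dist}(U,\mathcal V)^2\le\eta\|U\|^2,\qquad\|U\|_R^2\ge\max\{(1-\eta)\|U\|^2,\ V/2\},$$
$$\max_S|U(S)|\le C_1\sqrt n,\qquad m|\zeta|^2\le\delta^2V.$$
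The last two conditions follow from a Gaussian union bound and Markov's inequality.

On $\mathcal E$, the pair $(U/(C_1\sqrt n),R)$ is admissible. Rescaling the estimator's inputs and output preserves its space, so we work with $U$ itself. Inputs outside the estimator's range are clipped.

#### Step 3: Fresh noise and the score identity

Until Step 7, replace $\xi(S_t)$ by independent standard Gaussians $\xi_t$, and fix the estimator's random bits. Write $Y_t=\langle g,\tilde\chi_t\rangle+\sigma\xi_t$. The observed utility is $\sqrt{v_t}\,y_t$, where $y_t=Y_t+b_t\langle\theta,x_t^\circ\rangle$.

Let $\hat T$ be the point nearest to $P_R\widehat{SV}$ in the convex set $A[-\tau,\tau]^n$, and put $\Xi=\hat T-A\theta$. Then always
$$|\Xi|^2\le CV/(\delta m).\tag{5}$$

Let $\Lambda_\theta$ be the gradient of the log density of $\theta$. Its squared norm is $\|\Lambda_\theta\|_2^2=n\pi^2/\tau^2=\pi^2\delta mV$. Given $g$ and the coalitions, the log joint density of $(\theta,y)$ has $\theta$-gradient $\Lambda_\theta+\sum_tb_tx_t^\circ\xi_t/\sigma$. The point $\hat T$ then depends only on $y$, and the prior density vanishes on the boundary. Integration by parts in $\theta$ gives the van Trees identity
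$$\mathrm E\Big\langle\Xi,\ \Lambda_\theta+\sum_tb_tx_t^\circ\,\xi_t/\sigma\Big\rangle=\operatorname{tr}A=V.\tag{6}$$

#### Step 4: Decomposition along the tree

Use the balanced tree of height $L=\lceil\log_2m\rceil\le n$. Its level-$\ell$ nodes are consecutive blocks of $2^\ell$ samples, with the last block possibly shorter. A node without a sibling passes its string up unchanged. For $\ell<L$ there are at most $2m/2^\ell$ nodes.

Let $\lambda_t^\ell$ be the conditional mean of $\xi_t/\sigma$ given the pairs $(\Gamma_u,Y_u)$ in the level-$\ell$ node containing $t$. This is a martingale in $\ell$. When $b_t\neq0$, we have $\lambda_t^0=Y_t/(1+\sigma^2)$. Define
$$\Lambda_0=\sum_tb_tx_t^\circ\lambda_t^0,\qquad D_\ell=\sum_tb_tx_t^\circ(\lambda_t^{\ell+1}-\lambda_t^\ell),\qquad\Lambda=\Lambda_\theta+\Lambda_0.$$

Let $\mathcal W$ consist of $\theta$ and all pairs $(\Gamma_t,Y_t)$. The variable $Y_t$ depends on $S_t$ only through its profile. Hence, **given $\mathcal W$, the sets $S_t\cap R$ are independent and uniform among the subsets of their sizes**, and they are independent of $(\xi_t)_t$.

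Since $\Xi$ is a function of $\mathcal W$ and these sets, we may replace $\xi_t/\sigma$ in (6) by $\lambda_t^L$. This gives
$$V=\mathrm E\langle\Xi,\Lambda\rangle+\sum_{\ell<L}\mathrm E\langle\Xi,D_\ell\rangle.\tag{7}$$

Conditioning on $\mathcal W$ eliminates all cross terms between different samples, and all cross terms with $\Lambda_\theta$. Moreover, $b_t^2|x_t^\circ|^2\lambda_t^0$ is a function of $(\Gamma_t,Y_t)$, so it is orthogonal to each martingale increment. Thus
$$\mathrm E\langle\Lambda,D_\ell\rangle=0,\qquad\|\Lambda\|_2^2=mV\Big(\frac1{1+\sigma^2}+\pi^2\delta\Big),\qquad\|D_\ell\|_2^2\le\frac{mV}{\sigma^2}.\tag{8}$$

#### Step 5: The information in one level

For a node $\nu$, let $\mathcal W_\nu$ consist of $\theta$ and the pairs $(\Gamma_t,Y_t)$ with $t\in\nu$. Let $\Lambda_{0,\nu}$ be the node's part of $\Lambda_0$.

Let $\Pi_\nu$ be the node's $s$-bit string together with $\Lambda_{0,\nu}$ rounded coordinatewise to multiples of $\sqrt{|\nu|V}/(n^2K)$. Since $\|\Lambda_{0,\nu}\|_2^2\le|\nu|V$, each of the $n$ resulting integers has second moment $n^{O(1)}$, and hence entropy $O(\log n)$. So $\Pi_\nu$ has entropy at most $Cs$.

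Let $\mathcal G_\ell$ be generated by $\mathcal W$ and the $\Pi_\nu$ at level $\ell$. Both $\Xi$ and $\Lambda_\theta$ are $\mathcal G_\ell$-measurable. Each $\Pi_\nu$ is a function of $\mathcal W_\nu$ and $(x_t^\circ)_{t\in\nu}$, so distinct nodes of a level are independent given $\mathcal W$. Their conditional variances therefore add, and the rounding gives
$$\|\Lambda_0-\mathrm E[\Lambda_0\mid\mathcal G_\ell]\|_2\le\frac{\sqrt{mV}}{nK}.\tag{9}$$
The same independence shows that, for $t\in\nu$,
$$\mu_t:=\mathrm E[x_t^\circ\mid\mathcal G_\ell]=\mathrm E[x_t^\circ\mid\mathcal W_\nu,\Pi_\nu].$$

**Claim 1.** $\ \mathrm E\sum_{t\in\nu}b_t^2|\mu_t|^2\le\min\{2^\ell V,\ CZ^2s\}$.

*Proof.* The first bound is Jensen's inequality. For the second, condition on $\mathcal W_\nu$, and concatenate the $x_t^\circ$ into $X^\circ$ and the $\mu_t$ into $\mu$.

The indicators of a uniform subset of fixed size are negatively associated [21]. In particular, the moment generating function at a vector of one sign is at most the product of the marginal ones. Hoeffding's lemma then gives $\mathrm Ee^{\langle y,X^\circ\rangle}\le e^{|y|^2/8}$ for such $y$. Splitting a general $y$ by sign and applying Cauchy–Schwarz gives $\mathrm Ee^{\langle y,X^\circ\rangle}\le e^{|y|^2/4}$.

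If a value of $\Pi_\nu$ has conditional probability $P$, then Jensen's inequality yields $Pe^{\langle y,\mu\rangle}\le e^{|y|^2/4}$. Taking $y=2\mu$ gives $|\mu|^2\le\ln(1/P)$. Hence $\mathrm E|\mu|^2$ is at most the entropy of $\Pi_\nu$. Now apply (3). □

**Claim 2.** *The vector $\Delta_\nu=(\lambda_t^{\ell+1}-\lambda_t^\ell)_{t\in\nu}$ satisfies*
$$\mathrm E\big[\Delta_\nu\Delta_\nu^\top\ \big|\ \mathcal W_\nu,(x_t^\circ)_{t\in\nu}\big]\preceq C\min\Big\{1,\frac{2^\ell}{ZK}\Big\}I.$$

*Proof.* If $\nu$ has no sibling, then $\Delta_\nu=0$. Otherwise, let $X$ and $X'$ have rows $\tilde\chi_t^\top$ for $t$ in $\nu$ and in its sibling, respectively. Given the pairs $(\Gamma_t,Y_t)$ in $\nu$, or in its parent, $g$ is Gaussian. Denote the two posterior means by $\hat g$ and $\hat g_+$. The covariances are
$$Q=(I+X^\top X/\sigma^2)^{-1},\qquad Q_+=(Q^{-1}+X'^\top X'/\sigma^2)^{-1}.$$
Since $\xi_t/\sigma=(Y_t-\langle g,\tilde\chi_t\rangle)/\sigma^2$, we have $\Delta_\nu=-X(\hat g_+-\hat g)/\sigma^2$.

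Condition as in the claim, and also on the sibling's profiles. Then $\hat g_+-\hat g$ is centered with covariance $Q-Q_+$, because $\theta$ and the $x_t^\circ$ carry no further information on $(g,Y)$. Using $I-(I+M)^{-1}\preceq M$ for $M\succeq0$, we obtain
$$Q-Q_+\preceq Q,\qquad Q-Q_+\preceq QX'^\top X'Q/\sigma^2.$$
The sibling's profiles are independent of the conditioning in the claim. Averaging over them, (3) gives $\mathrm E[X'^\top X']\preceq\frac{C2^\ell}{ZK}I$. Finally, the singular value decomposition of $X$ gives $XQXs^{0}{}^{\top}=XQX^\top\preceq\sigma^2I$ and $XQ^2X^\top\preceq\sigma^2I$. Both bounds follow. □

Now
$$\mathrm E[D_\ell\mid\mathcal G_\ell]=\sum_\nu\sum_{t\in\nu}b_t\mu_t(\lambda_t^{\ell+1}-\lambda_t^\ell).$$
Given $\mathcal W$, the terms for different nodes are independent and centered. Within a node, the $b_t\mu_t$ are fixed by the conditioning of Claim 2. Apply Claim 2 to each coordinate, and then Claim 1. With $\kappa_\ell=2^\ell/(ZK)$ and $Z^2s\le C\rho VZK$, we get
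$$\varepsilon_\ell^2:=\|\mathrm E[D_\ell\mid\mathcal G_\ell]\|_2^2\le CmV\min\{1,\rho/\kappa_\ell\}\min\{1,\kappa_\ell\}.$$

The product of the minima equals $\kappa_\ell$ when $\kappa_\ell\le\rho$, equals $\rho$ when $\rho\le\kappa_\ell\le1$, and equals $\rho/\kappa_\ell$ when $\kappa_\ell\ge1$. The outer ranges give geometric sums, and the middle range contains $O(\ln(2/\rho))$ levels. Therefore
$$\sum_{\ell<L}\varepsilon_\ell\le C\sqrt{mV\rho}\,\ln(2/\rho).\tag{10}$$

#### Step 6: Combining the levels

Write $\Xi=\gamma\Lambda+W$, where $\gamma$ is a real number and $\mathrm E\langle W,\Lambda\rangle=0$. By (8), $\mathrm E\langle\Xi,D_\ell\rangle=\mathrm E\langle W,D_\ell\rangle$. Also,
$$W-\mathrm E[W\mid\mathcal G_\ell]=-\gamma\,(\Lambda_0-\mathrm E[\Lambda_0\mid\mathcal G_\ell]).$$
Thus (8) and (9) give
$$\mathrm E\langle\Xi,D_\ell\rangle\le\|W\|_2\,\varepsilon_\ell+|\gamma|\frac{mV}{\sigma nK}.$$
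Substitute this in (7), use $L\le n$, and apply Cauchy–Schwarz:
$$V\le|\gamma|\,\|\Lambda\|_2^2\Big(1+\frac CK\Big)+\|W\|_2\sum_\ell\varepsilon_\ell\le\|\Xi\|_2\bigg(\|\Lambda\|_2^2\Big(1+\frac CK\Big)^2+\Big(\sum_\ell\varepsilon_\ell\Big)^2\bigg)^{1/2}.$$
With $\epsilon=\delta+\rho\ln^2(2/\rho)$, equations (8) and (10) now yield
$$m\|\Xi\|_2^2\ge(1-C\epsilon)(1+\sigma^2)V.\tag{11}$$
This holds for every value of the estimator's random bits, and hence on average over them.

#### Step 7: A single deterministic game

Fresh noise and the fixed noise $\xi(S)$ can be coupled to give the same observations unless two samples with sizes in $\mathcal M$ are equal or complementary. That event has probability at most $m^22^{-\alpha n}\le2^{-\alpha n/2}$.

By (5) and $\delta\ge n^{-O(1)}$, events of exponentially small probability contribute at most $\delta V$ to $m\|\Xi\|_2^2$. So (11), with a larger $C$, holds for fixed noise and with the expectation restricted to $\mathcal E$.

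Let $C_2$ be a sufficiently large constant. If $C_2\epsilon\ge1$, any outcome in $\mathcal E$ proves the theorem. Otherwise, comparison with (4) gives
$$\mathrm E\Big[\mathbf 1_{\mathcal E}\big(m|\Xi|^2-(1-C_2\epsilon)\|U\|_R^2\big)\Big]>0.$$
Fix $(g,\xi,\theta)\in\mathcal E$ for which the conditional expectation is positive. Projection onto a convex set containing $A\theta$ does not increase the distance to $A\theta$. Hence, for this game,
$$\sqrt{m\cdot\mathrm{err}_R(U)}\ \ge\ \sqrt{1-C_2\epsilon}\,\|U\|_R-\sqrt m\,|\zeta|\ \ge\ (1-C\epsilon)\|U\|_R.$$
Since $1/K\le\rho$, this proves the theorem. □

### A.2 Proof of Corollary 4.2

Pad the strings to $\lfloor cnK\rfloor$ bits. Choose $c$ so that Theorem 4.1 applies and its two error terms sum to at most $\eta$. Then
$$m\cdot\mathrm{err}(U)\ge m\cdot\mathrm{err}_R(U)\ge(1-\eta)^2\|U\|^2\ge(1-2\eta)\|U\|^2.$$
Admissibility of $(U,R)$ implies that of $(U,\mathcal N)$. □

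### A.3 Proof of Theorem 5.1

Fix $J$. Put $c_J=\mathrm Eh_t$, so that $f_J=\langle c_J,e_J\rangle$ is the projection of $U$ onto the retained games. The random part of the output equals
$$\frac1m\sum_t\big[z_t(u_t-f_J(S_t))+\Phi c_J\big]-\frac1{m(m-1)}\sum_{t\ne t'}B_t(h_{t'}-c_J).$$
Both sums have coordinate sum zero. The first has mean $\mathrm E[Uz]$. The second has conditional mean zero given any one sample. So the estimator is efficient and unbiased, and the two sums are uncorrelated after applying $P_R$.

The first sum contributes at most $\|U-f_J\|_R^2/m$. Orthonormality gives $\mathrm E|B_ty|^2\le|y|^2$ for fixed $y$, and $\mathrm E|h_t|^2\le\omega_{\max}r$. Terms indexed by different unordered pairs are orthogonal, so the second sum contributes at most $2\omega_{\max}r/(m(m-1))$.

Now average over $J$, using
$$\mathrm E_Jf_J=\tfrac rKf,\qquad\mathrm E_J\|f_J\|_R^2\le\mathrm E_J\|f_J\|^2=\tfrac rK\|f\|^2.$$
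This proves the error bounds.

For the bit count, note that $\sum_je_j(S)^2$ does not depend on the choice of orthonormal basis. By permutation invariance it depends only on $|S|$. Since $\sum_ka_k\mathrm E_k\sum_je_j^2=K$ and $a_k\ge\frac12$, it is at most $2K$. All increments therefore have magnitude $n^{O(1)}$. The output is quadratic in their averages. Rounding the increments to multiples of $(nm)^{-C}$, for a large constant $C$, gives counters of $O(\log(nm))$ bits and changes the bounds by at most $1/m$. □

### A.4 Proof of Corollary 5.2

The upper bound on the gain follows from Theorem 4.1, because $\sqrt{Zn/m}\le1/K\le\rho$.

For the lower bound, run Algorithm 1 with $r=\Theta(s/(n\log n))$. An admissible pair satisfies $\langle U,f\rangle_R\ge(1-\eta-\sqrt\eta)\|U\|^2$. Therefore $2\langle U,f\rangle_R-\|f\|^2\ge\frac12\|U\|^2$. The remainder and rounding terms total $O(Z^2r/(nK^2))$, which is at most $\frac r{4K}\|U\|^2$ for large $n$. So the gain is at least $r/(4K)$. □

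### A.5 Proof of Proposition 5.3

Use the full basis $e$. Let $c_0=0$, let $c_t$ be the average of $h_1,\dots,h_t$, and put $c=\mathrm Eh_t$. Estimate $\mathrm E[Uz]$ by the average of
$$z_t\big(u_t-\langle c_{t-1},e(S_t)\rangle\big)+\Phi c_{t-1}.$$
This requires $n+K$ running sums.

Given the past, each term has mean $\mathrm E[Uz]$ and total variance at most $\mathrm{dist}(U,\mathcal V)^2+|c_{t-1}-c|^2$. Moreover, $|c|^2\le\omega_{\max}K$, and $\mathrm E|c_t-c|^2\le\omega_{\max}K/t$ for $t\ge1$. Add the variances of these martingale differences, and round as in A.3. □

### A.6 Proof of Theorem 6.1

On stratum $k$, put $F=U-\mathrm E_kU$ and $F_{ij}=\mathrm E_k[F\mid x_i,x_j]$. The cell $\{|S|=k,\ i\in S,\ j\notin S\}$ has probability $1/((n-1)a_k)$. Linearizing the cell averages shows that the error of entry $(i,j)$ is
$$\frac1m\sum_t\psi_{ij}(S_t)+o_P(m^{-1/2}),\qquad\psi_{ij}=a_k(x_i-x_j)(F-F_{ij}).$$
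The finite warm-up does not affect this expansion. With $\psi_i=\frac1n\sum_j\psi_{ij}$, the central limit theorem gives $\Sigma=\sum_kq_k\mathrm E_k\sum_i\psi_i^2$.

*Upper bound.* Row averaging is a least-squares projection, so $\sum_i\psi_i^2\le\frac1n\sum_{i<j}\psi_{ij}^2$. Also $\mathrm E_k\psi_{ij}^2\le a_k^2\mathrm E_k[(x_i-x_j)^2F^2]$. The bound follows from $q_ka_kk(n-k)=n$.

*Lower bound.* Expand $\sum_i\psi_i^2$, drop the square of the correction involving the $F_{ij}$, and symmetrize the cross term in $i$ and $j$. This gives
$$a_k^{-2}\,\mathrm E_k\sum_i\psi_i^2\ \ge\ \frac{k(n-k)}n\mathrm E_kF^2-\frac{2(n-1)}{k(n-k)}\sum_{i\ne j}\big(\mathrm E_k[Fx_i(1-x_j)]\big)^2.$$
The last sum is a positive semidefinite, permutation-invariant quadratic form in $F$, with trace $k(n-k)$.

The mean-zero functions on the stratum split into irreducible representations of dimensions $\binom nj-\binom n{j-1}$, for $1\le j\le\min(k,n-k)$ [23]. Each dimension is at least $n-1$ when $n\ge5$. Hence every eigenvalue of the form on these functions is at most $k(n-k)/(n-1)$. The subtracted term is therefore at most $2\mathrm E_kF^2$, which proves the lower bound.

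For an additive game, $\mathrm{Var}_k(U)$ is proportional to $k(n-k)$. Since $a_k$ is constant and $\sum_kk(n-k)=n(n^2-1)/6$, the relative loss is at most $12/(n+1)$. □

### A.7 Proof of Theorem 6.2

On stratum $k$, the tables hold $\sum_tx_{t,i}(1-x_{t,j})$ and $\sum_tu_tx_{t,i}(1-x_{t,j})$. Summing over $j$ and dividing by $n-k$ recovers $\sum_tx_t$ and $\sum_tu_tx_t$. The first table then also gives $\sum_tx_tx_t^\top$.

On this stratum, $z$ and every $e_j$ are linear in $x$, while $\omega$ and $\sum_je_j^2$ are constant. All four sums of Algorithm 1 are therefore determined by the recovered quantities. Apply Theorem 5.1 with $K=n(n-1)$ and $\omega_{\max}\le Z^2n/4$. □
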